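\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathbb G}
\newcommand{\V}{\mathcal V}
\newcommand{\Hs}{\mathcal H}
\DeclarePairedDelimiterXPP{\E}[1]{\mathbb E}{\lbrace}{\rbrace}{}{#1}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[A zero--one law for Brown--Resnick fields]
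{A zero--one law for Brown--Resnick fields on groups, and its failure
on the binary tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let \(W\) be a measurable centred Gaussian field with stationary
increments on a locally compact second countable group. We prove that
the right Haar integral of \(\exp\{W_g-\Var(W_g)/2\}\) is finite with
probability zero or one. On the real line this answers the question of
Kabluchko and of Wang and Stoev: a Brown--Resnick process cannot have
both a conservative and a dissipative component. On general groups it
shows that every nonsingular Gaussian action is conservative or
dissipative, also at the critical parameter of Arano, Isono and
Marrakchi. Rooted trees behave differently. For every finite alphabet
with at least two letters and every \(p\in(0,1)\), we construct a
Gaussian field with branch-stationary increments whose lognormal
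representer is summable with probability exactly \(p\).
\end{abstract}

\maketitle

\section{Introduction}

Let \(I\) be a group or a monoid with identity \(e\), and let
\(W=(W_v)_{v\in I}\) be a centred Gaussian field with \(W_e=0\) and
stationary increments, that is,
\begin{equation}
  (W_{uv}-W_u)_{v\in I}\eqd(W_v)_{v\in I},
  \qquad u\in I.
  \label{eq:incr}
\end{equation}
Put
\begin{equation}
  \sigma_v^2=\Var(W_v),
  \qquad
  Z_v=\exp\{W_v-\sigma_v^2/2\}.
  \label{eq:Z}
\end{equation}
The Brown--Resnick field with representer \(Z\) is the stationary
max-stable field \(\eta\) given by
\[
  \Pp\{\eta_v\leq x_v,\ v\in K\}
  =\exp\left\{-\E*{\max_{v\in K}Z_v/x_v}\right\}
\]
for finite \(K\subset I\) and \(x_v>0\); see \cite{BR,KSH}. We use unit
Fr\'echet margins throughout.

Much of the structure of \(\eta\) is decided by the total mass \(S(Z)\),
the sum or integral of \(Z\) over \(I\). On \(\mathbb R^d\) and
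\(\mathbb Z^d\), the paths of finite mass generate the dissipative
component of \(\eta\), which is a mixed moving maximum. The paths of
infinite mass generate an independent conservative component; see
\cite{Kab,WS,DK}. Kabluchko \cite{Kab} asked whether a Brown--Resnick
process can have both components. Wang and Stoev
\cite[Question~6.2]{WS} reduced this to the question whether
\begin{equation}
  \Pp\{S(Z)<\infty\}\in\{0,1\}
  \label{eq:01}
\end{equation}
holds for every continuous \(W\) on \(\mathbb R\). The event in
\eqref{eq:01} is a convex set of Gaussian paths. It is not a linear
space, so the classical Gaussian zero--one laws do not apply.

Hashorva and Novikov \cite{HN} recently studied max-stable fields on the
rooted tree \(\T=\mathcal A^*\), the free monoid over an alphabet
\(\mathcal A\), and on its free-group completion. They found that
\eqref{eq:01} can fail on \(\T\) when \(\mathcal A\) is infinite. Their
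example is \(W_v=A_vX\), with \(X\) standard normal and \(A_v\) the sum
of suitable positive weights of the letters of \(v\). Its mass is finite
exactly when \(X\) lies below a threshold. Thus \eqref{eq:incr} alone
does not imply \eqref{eq:01}. The example uses two features of the index
set, the absence of inverses and the infinite branching, and each of
them raises a question.

\medskip
\noindent
\textbf{Q1.}
\emph{Does \eqref{eq:01} hold on every group, in particular on
\(\mathbb R\) and on the free group generated by \(\mathcal A\)?}
\medskip

The closest earlier results come from ergodic theory, where \(Z\) is the
Radon--Nikodym cocycle of a nonsingular Gaussian action. Arano, Isono
and Marrakchi \cite[Theorem~B]{AIM} proved that the action associated
with \(tW\) is conservative for \(t<t_{\mathrm{diss}}\) and dissipative
for \(t>t_{\mathrm{diss}}\), for some
\(t_{\mathrm{diss}}\in[0,\infty]\); see also \cite{MV}. This gives
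\eqref{eq:01} away from the critical value. Their Theorem~D includes the
critical value for evanescent affine actions with mixing linear part.
Danilenko and Lema\'nczyk \cite[Section~3.5]{DL} obtained the dichotomy
on \(\mathbb Z\) when the linear part has no non-zero invariant vectors.
The last two results rest on splitting \(W\) into independent pieces
with bounded variograms. This method suits abelian groups, and we use a
version of it for Proposition~\ref{prop:comm}. On a general group no
such splitting is available.

We answer Q1 affirmatively for all locally compact second countable
groups, with no assumption on \(W\) beyond measurability
(Theorem~\ref{thm:group}). The proof writes \(W\) as the sum of two
independent halves and conditions on one of them. The conditional
probability of finite mass is log-concave under Cameron--Martin shifts.
A mass transport identity shows that the mass stays finite after a step
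in the direction in which this probability decreases fastest. The
gradient must therefore vanish.

On a finite alphabet the example of \cite{HN} has no direct analogue. If
all letter weights have the same strict sign, then \(A_vX\) always gives
finite mass. Otherwise \(A_v\) is bounded on an infinite set of words,
and the mass is always infinite. This suggests the second question.

\medskip
\noindent
\textbf{Q2.}
\emph{Does finite branching restore \eqref{eq:01} on rooted trees?}
\medskip

It does not. As soon as \(\mathcal A\) has two letters, every
\(p\in(0,1)\) occurs as the probability of finite mass
(Theorem~\ref{thm:tree}). On the other hand, \eqref{eq:01} holds on
finitely generated submonoids of abelian groups. Consequently, it holds
for all \(W\) on \(\mathcal A^*\) if and only if \(|\mathcal A|=1\).

Section~\ref{sec:group} states the law on groups and its consequences
for cluster representations and Gaussian actions.
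Section~\ref{sec:tree} treats rooted trees and commutative monoids. All
proofs are given in Section~\ref{sec:proofs}.

\section{The zero--one law and cluster representations on groups}
\label{sec:group}

Let \(\G\) be a locally compact second countable group with right Haar
measure \(\lambda\), taken to be counting measure when \(\G\) is
countable. All fields on \(\G\) are assumed to be jointly measurable.
For measurable \(f:\G\to[0,\infty)\), put
\[
  B^gf=(f_{gh})_{h\in\G},
  \qquad
  S(f)=\int_\G f_g\,\lambda(\dd g).
\]
The modular function \(\Delta\) satisfies
\begin{equation}
  S(B^gf)=\Delta(g)S(f),
  \qquad
  \int_\G f_{g^{-1}}\Delta(g)\,\lambda(\dd g)=S(f).
  \label{eq:mod}
\end{equation}
It equals one on countable groups and on abelian groups.

We call a non-negative field \(Y\) with \(\E{Y_e}=1\) \emph{BR
stationary} if
\begin{equation}
  \E{Y_gH(B^gY)}=\E{Y_eH(Y)},
  \qquad g\in\G,
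  \label{eq:tilt}
\end{equation}
for every measurable \(H\geq0\) with \(H(cf)=H(f)\), \(c>0\). Here and
below \(0\cdot\infty=0\). This is the tilt-shift identity for
representers of stationary max-stable fields; see \cite{H18}. The field
\eqref{eq:Z} satisfies it. Indeed, under \(Z_g\,\dd\Pp\) the Gaussian
field \((\log Z_{gh}-\log Z_g)_{h\in\G}\) has the covariance of \(W\)
and the mean
\[
  \Cov(W_{gh}-W_g,W_g)-(\sigma_{gh}^2-\sigma_g^2)/2=-\sigma_h^2/2.
\]

\begin{theorem}
\label{thm:group}
Let \(W\) be a jointly measurable centred Gaussian field on \(\G\)
satisfying \(W_e=0\) and \eqref{eq:incr}, and define \(Z\) by
\eqref{eq:Z}. Then
\[
  \Pp\{S(Z)<\infty\}\in\{0,1\}.
\]
More generally, if \(Y\) is BR stationary and independent of \(W\), then
\[
  \Pp\{S(YZ)<\infty\mid Y\}\in\{0,1\}
  \qquad\text{almost surely}.
\]
\end{theorem}

For \(\G=\mathbb R\), the first assertion answers
\cite[Question~6.2]{WS}. The second says that an independent lognormal
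factor may change which paths of \(Y\) give finite mass, but the outcome
does not depend on the realisation of that factor.

On a countable group, such as the free group in the cluster construction
of \cite{HN}, an event of positive probability now suffices for a
cluster representation of the whole field. The new implication below is
(i)\(\Rightarrow\)(ii). The others follow by standard arguments; compare
\cite{DK,DHS}.

\begin{corollary}
\label{cor:cluster}
If \(\G\) is countable and \(Z\) is as in Theorem~\ref{thm:group}, the
following statements are equivalent:
\begin{enumerate}[(i)]
\item \(\Pp\{S(Z)<\infty\}>0\);
\item \(\Pp\{S(Z)<\infty\}=1\);
\item with positive probability, the set of points at which \(Z\)
attains its supremum is finite and non-empty;
\item there is a non-negative field \(Q\) with \(\E{S(Q)}=1\) such that
\[
  \E{F(Z)}=\sum_{g\in\G}\E{F(B^gQ)}
\]
for every measurable \(1\)-homogeneous \(F\geq0\).
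\end{enumerate}
\end{corollary}

Next consider a nonsingular action of \(\G\) on a standard probability
space \((\mathcal X,m)\), and put \(Y_g=\dd(gm)/\dd m\). Its
\emph{dissipative part} is \(\{S(Y)<\infty\}\). The action is
\emph{dissipative} if this set is conull and \emph{conservative} if it
is null; see \cite[Appendix~A]{AIM}. A continuous affine isometric
action \(\alpha\) of \(\G\) on a separable real Hilbert space induces a
nonsingular action \(\widehat\alpha\) on the associated Gaussian
probability space \cite{AIM,MV}. The derivatives of \(\widehat\alpha\)
are given by \eqref{eq:Z}, where \(W_g\) is the isonormal process
evaluated at \(\alpha_g(0)\).

\begin{corollary}
\label{cor:action}
Every nonsingular Gaussian action \(\widehat\alpha\) of \(\G\) is either
conservative or dissipative. The same holds for the diagonal product of
\(\widehat\alpha\) with any ergodic nonsingular action of \(\G\).
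\end{corollary}

In particular, the two parts never coexist at \(t=t_{\mathrm{diss}}\).
The corollary does not say which of them occurs there.

\section{Summability on rooted trees}
\label{sec:tree}

Let \(\T=\mathcal A^*\), with the empty word \(\varnothing\) as
identity. Here \eqref{eq:incr} is the branch stationarity of increments
of \cite{HN}, which is shown there to be equivalent to branch
stationarity of \(\eta\).

\begin{theorem}
\label{thm:tree}
Let \(2\leq|\mathcal A|<\infty\) and \(p\in(0,1)\). There is a centred
Gaussian field \(W\) on \(\T\), satisfying \(W_\varnothing=0\) and
\eqref{eq:incr}, such that
\[
  \Pp\Big\{\sum_{v\in\T}Z_v<\infty\Big\}=p.
\]
\end{theorem}

We describe the fields used. Fix distinct letters \(L,R\in\mathcal A\).
Every word has a unique decomposition
\begin{equation}
  v=L^{k_0}a_1L^{k_1}\cdots a_rL^{k_r},
  \qquad k_i\geq0,\quad a_i\neq L.
  \label{eq:word}
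\end{equation}
Write \(r(v)=r\), \(u_0=\varnothing\), and
\(u_i=u_{i-1}L^{k_{i-1}}a_i\). A word is an \emph{origin} if it does not
end in \(L\). Thus \(\T\) is the disjoint union of the rays
\(\{uL^k:k\geq0\}\) over all origins \(u\).

Let \(\V\) be the set of concave non-decreasing functions
\(\varphi:\mathbb N_0\to[0,\infty)\) with \(\varphi(0)=0\). Taking
second differences gives
\[
  \varphi(k)=\beta k+\sum_{N\geq1}c_N(k\wedge N),
  \qquad\beta,c_N\geq0.
\]
For independent standard normal variables \(\vartheta_{N,i}\), set
\begin{equation}
  \xi_N(k)=\frac1{\sqrt N}\sum_{i=1}^N\vartheta_{N,k+i},
  \qquad
  U(k)=\sqrt\beta\sum_{i=1}^k\vartheta_{0,i}
  +\sum_{N\geq1}\sqrt{\frac{c_NN}2}\bigl(\xi_N(k)-\xi_N(0)\bigr).
  \label{eq:U}
\end{equation}
Then \(U\) has stationary increments and \(\Var(U(k))=\varphi(k)\).
Attach independent copies \(U^u\) of \(U\) to the origins. For \(v\) as
in \eqref{eq:word} and \(x\in\mathbb R\), define
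\begin{equation}
  \Lambda_v(x)
  =\exp\Big\{
    \sum_{i=0}^r\Big(U^{u_i}(k_i)-\frac{\varphi(k_i)}2\Big)
    +xr-\frac{r^2}2
  \Big\}.
  \label{eq:Lambda}
\end{equation}
If \(X\) is an independent standard normal variable, then \(\Lambda(X)\)
is of the form \eqref{eq:Z}. Its summability depends on \(X\) only if
the ray processes compensate the term \(-r^2/2\) up to an error of order
\(r\). The main step is to find a function \(\varphi\) that achieves
this balance.

\begin{proposition}
\label{prop:threshold}
Let \(2\leq|\mathcal A|<\infty\) and \(x\in\mathbb R\). There are
\(\varphi\in\V\) and \(x_*\in[x,x+2]\) such that, almost surely,
\(\sum_{v\in\T}\Lambda_v(y)\) is finite for all \(y<x_*\) and infinite
for all \(y>x_*\).
\end{proposition}

The tree with one letter is covered by the following positive result.

\begin{proposition}
\label{prop:comm}
Let \(I\) be a finitely generated submonoid of an abelian group. For
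every centred Gaussian field \(W\) on \(I\) satisfying \(W_e=0\) and
\eqref{eq:incr},
\[
  \Pp\Big\{\sum_{v\in I}Z_v<\infty\Big\}\in\{0,1\}.
\]
\end{proposition}

\begin{remark}
By Theorem~\ref{thm:tree}, commutativity cannot be dropped from
Proposition~\ref{prop:comm}. Together with the example for infinite
alphabets in \cite[Section~3]{HN}, these results settle the problem for
every non-empty finite or countable \(\mathcal A\). The zero--one law
holds on \(\mathcal A^*\) exactly when \(|\mathcal A|=1\), whereas it
always holds on the free group generated by \(\mathcal A\).
\end{remark}

\section{Proofs}
\label{sec:proofs}

We first record a standard point about measurability, needed only for
uncountable \(\G\). A jointly measurable field \(X\) defines a random
element of the Polish space \(L^0(\lambda)\). This element is determined
by countably many integrals \(\int h_j(g,X_g)\,\mu(\dd g)\), where the
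\(h_j\) are bounded and \(\mu\) is a probability measure equivalent to
\(\lambda\). By the strong law and Fubini's theorem, for
\(\mu^{\mathbb N}\)-almost every sequence \((g_i)\) these integrals are
the almost sure limits of \(n^{-1}\sum_{i\leq n}h_j(g_i,X_{g_i})\).
Hence the \(L^0\)-class of \(X\) is measurable for the completed
\(\sigma\)-field generated by the coordinates, and its joint law with
the coordinates is determined by the finite-dimensional distributions.

Now \eqref{eq:tilt} says that the finite-dimensional distributions of
\(B^gY/Y_g\) under \(Y_g\,\dd\Pp\) do not depend on \(g\). It therefore
extends to \(0\)-homogeneous Borel functionals of the \(L^0\)-class and
finitely many coordinates. We use this without further comment.

\begin{lemma}
\label{lem:convex}
Let \(V\) be a jointly measurable centred Gaussian field on \(\G\), let
\(\Hs\) be the closed linear span of its coordinates in \(L^2(\Pp)\),
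and let \(w:\G\to[0,\infty)\) be measurable. Put
\(C=\{S(we^V)<\infty\}\) and, for \(\theta\in\Hs\),
\[
  k_\theta(g)=\Cov(V_g,\theta),
  \qquad
  \Psi(\theta)=\E{e^{\theta-\Var(\theta)/2}\one_C}.
\]
Then \(\Psi\) is continuous and log-concave, and
\begin{equation}
  \Psi(\theta)=\Pp\{S(we^{V+k_\theta})<\infty\}.
  \label{eq:CM}
\end{equation}
If \(\Pp(C)>0\) and \(\zeta\) is the orthogonal projection of
\(\one_C/\Pp(C)\) onto \(\Hs\), then
\begin{equation}
  \Psi(\theta)\leq\Psi(0)\,e^{\Cov(\theta,\zeta)},
  \qquad\theta\in\Hs.
  \label{eq:tangent}
\end{equation}
\end{lemma}

\begin{proof}
The density \(e^{\theta-\Var(\theta)/2}\) is \(L^1\)-continuous in
\(\theta\), and tilting by it adds \(k_\theta\) to \(V\). This gives
continuity and \eqref{eq:CM}.

Choose a probability measure \(\mu\) equivalent to \(\lambda\) with
\(\int\Var(V_g)\,\mu(\dd g)<\infty\). The law \(\gamma\) of \(V\) is a
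Gaussian measure on the separable space \(L^2(\mu)\), which contains
every \(k_\theta\). The set
\(\mathcal C=\{f\in L^2(\mu):S(we^f)<\infty\}\) is Borel by Fatou's
lemma and convex by H\"older's inequality. Gaussian measures are
log-concave \cite{Borell}: for \(0<t<1\),
\[
  \gamma(tA_1+(1-t)A_2)\geq\gamma(A_1)^t\gamma(A_2)^{1-t}
\]
whenever the three sets are Borel. Applied to translates of
\(\mathcal C\), this shows that
\(\Psi(\theta)=\gamma(\mathcal C-k_\theta)\) is log-concave.

If \(\Pp(C)>0\), the concave function \(t\mapsto\log\Psi(t\theta)\) has
derivative \(\E{\theta\mid C}=\Cov(\theta,\zeta)\) at zero. This yields
\eqref{eq:tangent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
It suffices to prove the second assertion, since \(Y\equiv1\) is BR
stationary. We may assume that \(W=W'+W''\), where \(W',W''\) are copies
of \(W/\sqrt2\) and \(Y,W',W''\) are independent. Let \(Z',Z''\) be the
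fields \eqref{eq:Z} built from \(W',W''\), so that \(Z=Z'Z''\). Put
\[
  M=YZ',
  \qquad
  \Pi=MZ''=YZ.
\]
For a deterministic measurable \(y:\G\to[0,\infty)\), define
\[
  C(y)=\{S(yZ'')<\infty\},
  \qquad
  F(y)=\Pp(C(y)).
\]
The functional \(F\) is Borel and \(0\)-homogeneous. Apply
\eqref{eq:tilt} to \(Z''\) with \(H(f)=\one_{\{S(fB^gy)<\infty\}}\).
Since \(H(B^gZ'')=\one_{C(y)}\) by \eqref{eq:mod}, we obtain
\begin{equation}
  F(B^gy)=\E{Z''_g\one_{C(y)}},
  \qquad g\in\G.
  \label{eq:Fshift}
\end{equation}

\emph{Step 1: finite mass implies a stronger integrability property.}
Applying \eqref{eq:tilt} to the three independent factors in turn gives
\[
  \E{\Pi_gH(B^gM,B^gZ'')}=\E{\Pi_eH(M,Z'')}
\]
whenever \(H\geq0\) is \(0\)-homogeneous in each argument. Let
\(D=\{0<S(\Pi)<\infty\}\) and take
\[
  H(M,Z'')=\one_D\,\frac{\Pi_{g^{-1}}}{S(\Pi)F(M)}.
\]
By the first identity in \eqref{eq:mod},
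\[
  \E*{\one_D\frac{\Pi_e}{S(\Pi)}\,\frac{\Pi_g}{F(B^gM)}}
  =\Delta(g)\,
  \E*{\one_D\frac{\Pi_e}{F(M)}\,\frac{\Pi_{g^{-1}}}{S(\Pi)}}.
\]
Integrate over \(g\) and use the second identity in \eqref{eq:mod}.
Since \(\Pi_e=Y_e\) and \(\Pp(D\mid Y,W')\leq F(M)\), this gives
\begin{equation}
  \E*{\one_D\frac{Y_e}{S(\Pi)}
    \int_\G\frac{\Pi_g}{F(B^gM)}\,\lambda(\dd g)}
  =\E*{\one_D\frac{Y_e}{F(M)}}\leq1.
  \label{eq:transport}
\end{equation}
This is the mass transport computation behind Hopf's criterion, applied
to the function \(\one_D/F(M)\). The inner integral in
\eqref{eq:transport} vanishes when \(S(\Pi)=0\). Hence, for almost every
realisation \(y\) of \(M\) with \(y_e>0\),
\begin{equation}
  \int_\G\frac{y_gZ''_g}{F(B^gy)}\,\lambda(\dd g)<\infty
  \qquad\text{almost surely on }C(y).
  \label{eq:improved}
\end{equation}

\emph{Step 2: the gradient vanishes.}
Fix \(y\) satisfying \eqref{eq:improved}. We claim that
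\begin{equation}
  \E{W''_g\one_{C(y)}}=0,
  \qquad g\in\G.
  \label{eq:centred}
\end{equation}
This is clear if \(F(y)=0\). Otherwise apply Lemma~\ref{lem:convex} with
\(V=W''\) and \(w_g=y_ge^{-\sigma_g^2/4}\), so that \(C=C(y)\). By
\eqref{eq:Fshift} and \eqref{eq:tangent},
\[
  F(B^gy)=\Psi(W''_g)\leq F(y)\,e^{k_\zeta(g)},
  \qquad g\in\G.
\]
Thus \eqref{eq:improved} implies that \(S(yZ''e^{-k_\zeta})<\infty\)
almost surely on \(C(y)\). Using \eqref{eq:CM} and then
\eqref{eq:tangent}, we conclude that
\[
  0<\Psi(0)\leq\Psi(-\zeta)\leq\Psi(0)\,e^{-\Var(\zeta)}.
\]
Therefore \(\zeta=0\), which is \eqref{eq:centred}.

\emph{Step 3: triviality when \(Y_e>0\).}
Write \(D_y=\{S(yZ)<\infty\}\). By Steps 1 and 2 and Fubini's theorem,
almost every realisation \(y\) of \(Y\) with \(y_e>0\) satisfies
\begin{equation}
  \E{W''_g\one_{D_y}\mid W'}=0,
  \qquad g\in\G.
  \label{eq:condcentred}
\end{equation}
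Fix such a \(y\). Let \(X'\) be a finite linear combination of
coordinates of \(W'\), and let \(X''\) be the same combination of
coordinates of \(W''\). Put \(X=X'+X''\) and \(\widetilde X=X''-X'\).
These two variables have the same variance \(s^2\), and \(\widetilde X\)
is independent of \(W\), hence of \((X,\one_{D_y})\). Let
\(\chi(t)=\E{\one_{D_y}e^{\mathrm itX}}\). By \eqref{eq:condcentred},
\[
\begin{aligned}
  0=\E{\one_{D_y}2X''e^{2\mathrm itX'}}
  &=\E{\one_{D_y}(X+\widetilde X)e^{\mathrm it(X-\widetilde X)}}\\
  &=-\mathrm i\,e^{-s^2t^2/2}\bigl(\chi'(t)+s^2t\chi(t)\bigr).
\end{aligned}
\]
Hence \(\chi(t)=\Pp(D_y)e^{-s^2t^2/2}\). As the linear combination was
arbitrary, \(D_y\) is independent of \(W\). It also belongs to the
completed \(\sigma\)-field generated by \(W\), so
\(\Pp(D_y)\in\{0,1\}\).

\emph{Step 4: removing the condition \(Y_e>0\).}
Let \(\mathcal N=\{y:0<\Pp(D_y)<1\}\). As in \eqref{eq:Fshift},
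\begin{equation}
  \Pp(D_{B^gy})=\E{Z_g\one_{D_y}}.
  \label{eq:pshift}
\end{equation}
Since \(Z_g>0\) and \(\E{Z_g}=1\), the cone \(\mathcal N\) is invariant
under all shifts. By \eqref{eq:tilt} and Step 3,
\[
  \E{Y_g\one_{\mathcal N}(Y)}=\E{Y_e\one_{\mathcal N}(Y)}=0,
  \qquad g\in\G.
\]
Integrating over \(g\) shows that \(S(Y)=0\) almost surely on
\(\{Y\in\mathcal N\}\). But \(S(y)=0\) implies \(\Pp(D_y)=1\), and so
\(\Pp\{Y\in\mathcal N\}=0\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
Theorem~\ref{thm:group} gives (i)\(\Rightarrow\)(ii), and
(ii)\(\Rightarrow\)(iii) is clear. Let \(J\) be the set of maximisers of
\(Z\). Put \(q_g=\one_{\{g\in J\}}/|J|\) if \(0<|J|<\infty\), and
\(q_g=0\) otherwise. By \eqref{eq:tilt},
\(\E{Z_gq_e}=\E{q_{g^{-1}}}\). Summation over \(g\) gives
\[
  \E{q_eS(Z)}=\Pp\{0<|J|<\infty\}.
\]
Under (iii) the right-hand side lies in \((0,1]\), which implies (i).

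Assume (ii) and put \(Q=Z/S(Z)\). Identity \eqref{eq:tilt} with
\(H(f)=F(f)f_{g^{-1}}/(f_eS(f))\) yields
\[
  \E{F(B^gQ)}=\E{F(Z)Z_{g^{-1}}/S(Z)}.
\]
Summing over \(g\) proves (iv). Conversely, (iv) with
\(F(f)=f_e\one_{\{S(f)=\infty\}}\) gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:action}]
The field \(W\) associated with \(\alpha\) satisfies \eqref{eq:incr}
because \(\alpha\) is isometric. It is \(L^2\)-continuous and therefore
has a jointly measurable version. Let \(Y\) be a jointly measurable
version of the derivatives of an ergodic nonsingular action on
\((\mathcal X,m)\). The cocycle identity
\(Y_{gh}(x)=Y_g(x)Y_h(g^{-1}x)\) gives \eqref{eq:tilt}.

The product action has derivatives \(YZ\). By Theorem~\ref{thm:group},
its dissipative part is, up to a null set, the preimage of
\[
  \mathcal X_0=\{x\in\mathcal X:\Pp(D_{Y(x)})=1\}.
\]
By \eqref{eq:pshift} and the cocycle identity, \(\mathcal X_0\) is
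invariant modulo null sets. It is therefore null or conull. A one-point
space \(\mathcal X\) gives the first assertion.
\end{proof}

We turn to trees. Fix \(x\in\mathbb R\), put \(b=|\mathcal A|-1\), and
let \(\T_n=\{v\in\T:r(v)\leq n\}\). For \(\varphi\in\V\) and
\(A\subset\T\), define
\[
  \Sigma(A)=\sum_{v\in A}\Lambda_v(x),
  \qquad
  d_\varphi(A)=\E{1\wedge\Sigma(A)},
  \qquad
  h_\varphi(A)=\sum_{v\in A}\E{\Lambda_v(x)^{1/2}}.
\]
The set function \(d_\varphi\) is monotone and subadditive, and
\(d_\varphi\leq h_\varphi\). For finite \(A\), the number
\(d_\varphi(A)\) is continuous under pointwise convergence of
\(\varphi\). For \(v\) as in \eqref{eq:word},
\begin{equation}
  \E{\Lambda_v(x)^{1/2}}
  =e^{xr/2-r^2/4}\prod_{i=0}^re^{-\varphi(k_i)/8}.
  \label{eq:half}
\end{equation}
Put \(m(\varphi)=\sum_{k\geq0}e^{-\varphi(k)/8}\), and let \(\V_0\)
consist of those \(\varphi\in\V\) for which \(m(\varphi)<\infty\) and
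\(\varphi(k)=O(\log k)\). For \(\varphi\in\V_0\),
\[
  h_\varphi(\T)
  =\sum_{r\geq0}b^rm(\varphi)^{r+1}e^{xr/2-r^2/4}<\infty.
\]
The next lemma perturbs \(\varphi\) at a remote scale. The perturbation
creates a prescribed amount of new mass, and a fixed part of it lies on
words with large \(r(v)\).

\begin{lemma}
\label{lem:perturb}
Let \(\varphi\in\V_0\), \(n\geq1\), and \(0<\varepsilon<1/3\). Let
\(K\subset\T\) be finite with \(h_\varphi(K^c)<\varepsilon\). Then there
are \(\psi_N\in\V_0\) converging pointwise to \(\varphi\) such that, for
all large \(N\),
\[
  d_{\psi_N}(K^c)=3\varepsilon,
  \qquad
  d_{\psi_N}(\T_n^c)>\varepsilon.
\]
\end{lemma}

\begin{proof}
Put \(\ell=\sqrt N\) and \(\delta=1/(n+1)\). For \(t\in[8-\delta,9]\),
define
\[
  \widetilde\varphi(k)=\varphi(k\wedge N)+16\log(1+ke^{-\ell}),
  \qquad
  \varphi_t(k)=\widetilde\varphi(k)+t\ell\,\frac{k\wedge N}N.
\]
Both functions belong to \(\V_0\). As \(N\to\infty\), we have
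\(\varphi_t\to\varphi\) pointwise, uniformly in \(t\). Moreover,
\(\varphi_t(k)\geq\varphi(k)\) for \(k\leq N\), and
\begin{equation}
  \sum_{k>N}e^{-\varphi_t(k)/8}
  \leq e^{-t\ell/8}\sum_{k\geq1}(1+ke^{-\ell})^{-2}
  \leq e^{(1-t/8)\ell}.
  \label{eq:tail}
\end{equation}
We realise the ray processes for \(\varphi_t\) as
\[
  U^u(k)=\widetilde U^u(k)+s\bigl(\xi^u(k)-\xi^u(0)\bigr),
  \qquad s=\sqrt{t\ell/2}.
\]
Here the \(\widetilde U^u\) are ray processes for \(\widetilde\varphi\),
the \(\xi^u\) are copies of \(\xi_N\) from \eqref{eq:U}, and all of them
are independent.

Call a word \emph{short} if all its exponents \(k_i\) are at most \(N\),
and \emph{long} otherwise. By \eqref{eq:half}, the short words in
\(K^c\) contribute less than \(\varepsilon\) to \(h_{\varphi_t}\), for
every \(t\). All limits below are for \(N\to\infty\).

\emph{Step 1: the endpoint \(t=9\).}
By \eqref{eq:half} and \eqref{eq:tail}, the long words contribute at
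most
\[
  e^{-\ell/8}\sum_{r\geq0}(r+1)b^r(m(\varphi)+1)^re^{xr/2-r^2/4}=o(1)
\]
to \(h_{\varphi_9}\). Hence \(d_{\varphi_9}(K^c)<2\varepsilon\) for
large \(N\).

\emph{Step 2: the words in \(\T_n\), uniformly in \(t\).}
Let \(\Omega_N\) be the event that \(\xi^u(0)\geq-\log N\) for every
short origin \(u\in\T_n\). There are \(O(N^n)\) such origins, so
\(\Pp(\Omega_N)\to1\).

Let \(v\in\T_n\) be long, and let \(i\) be the first index with
\(k_i>N\). Then \(u_i\) is a short origin in \(\T_n\). Since \(k_i>N\),
the variable \(\xi^{u_i}(0)\) is independent of all other terms in
\(\log\Lambda_v(x)\). It enters \(\Lambda_v(x)^{1/2}\) through the
factor \(\exp\{-s\xi^{u_i}(0)/2\}\). This factor has mean \(e^{s^2/8}\)
and is at most \(N^{s/2}\) on \(\Omega_N\). Since
\(s^2/8\geq7\ell/16\) and \(s\log N=o(\ell)\), for large \(N\) we get
\[
  \E{\one_{\Omega_N}\Lambda_v(x)^{1/2}}
  \leq N^{s/2}e^{-s^2/8}\,\E{\Lambda_v(x)^{1/2}}
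  \leq e^{-\ell/4}\,\E{\Lambda_v(x)^{1/2}}.
\]
By \eqref{eq:tail}, \(m(\varphi_t)\leq m(\varphi)+e^{\delta\ell/8}\).
The choice of \(\delta\) therefore gives
\(h_{\varphi_t}(\T_n)=O(e^{\ell/8})\). It follows that
\[
  d_{\varphi_t}(\{v\in\T_n:v\text{ is long}\})
  \leq\Pp(\Omega_N^c)+O(e^{-\ell/8})=o(1),
\]
uniformly in \(t\). Adding the short words, we obtain for large \(N\)
\begin{equation}
  d_{\varphi_t}(K^c\cap\T_n)<2\varepsilon,
  \qquad t\in[8-\delta,9].
  \label{eq:low}
\end{equation}

\emph{Step 3: the endpoint \(t=8-\delta\).}
Now \(s=\kappa\sqrt\ell\) with \(\kappa=\sqrt{4-\delta/2}<2\). Fix an
integer \(q\) with \(2q>(q+1)\kappa\). Let \(I_N\) be the set of
multiples of \(N\) in \([N,e^\ell]\). Then \(\log|I_N|\sim\ell\), and
the variables \(\xi^u(k)\), with \(u\) an origin and
\(k\in I_N\cup\{0\}\), are independent and standard normal.

We select a random word greedily. Start from \(u_0=\varnothing\). For
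\(i=0,\ldots,q-1\), let \(k_i\in I_N\) maximise
\[
  \xi^{u_i}(k)-\xi^{u_iL^kR}(0),
  \qquad k\in I_N,
\]
and put \(u_{i+1}=u_iL^{k_i}R\). Finally, let \(k_q=N\) and
\(v=u_qL^N\).

None of the variables examined at step \(i\) has been examined earlier.
Given the past, the \(i\)-th maximum is thus the maximum of \(|I_N|\)
independent centred normal variables of variance \(2\). It equals
\((2+o_{\Pp}(1))\sqrt\ell\). The sum of the \(q\) maxima and of
\(\xi^{u_q}(N)-\xi^\varnothing(0)=O_{\Pp}(1)\) is
\[
  \sum_{i=0}^q\bigl(\xi^{u_i}(k_i)-\xi^{u_i}(0)\bigr)
  =(2q+o_{\Pp}(1))\sqrt\ell.
\]
For \(k\in I_N\), we have
\(\widetilde\varphi(k)\leq\varphi(N)+16\log2=O(\log N)\) and
\(\varphi_t(k)=2s^2+O(\log N)\). The processes \(\widetilde U^u\) are
independent of the selection. Consequently,
\[
  \log\Lambda_v(x)
  =\kappa\bigl(2q-(q+1)\kappa\bigr)\ell+o_{\Pp}(\ell),
\]
which tends to infinity in probability. The word \(v\) has length at
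least \(N\), so it lies outside \(K\) for large \(N\). Hence
\(d_{\varphi_{8-\delta}}(K^c)\to1>3\varepsilon\).

\emph{Step 4: the choice of \(t\).}
Fix a large \(N\). For finite \(K'\supset K\),
\[
  0\leq d_{\varphi_t}(K^c)-d_{\varphi_t}(K'\setminus K)
  \leq h_{\varphi_{8-\delta}}(\T\setminus K'),
\]
and the right-hand side tends to zero as \(K'\uparrow\T\). Therefore
\(t\mapsto d_{\varphi_t}(K^c)\) is continuous. By Steps 1 and 3, it
takes the value \(3\varepsilon\) at some \(t\). Put
\(\psi_N=\varphi_t\). Subadditivity and \eqref{eq:low} give
\(d_{\psi_N}(\T_n^c)>\varepsilon\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Put \(\varepsilon_j=4^{-j}\) and \(n_j=8^j\) for \(j\geq1\). We
construct \(\varphi^{(j)}\in\V_0\) and finite sets \(K_j\uparrow\T\)
such that \(h_{\varphi^{(j)}}(K_j^c)<\varepsilon_j\),
\(\varphi^{(j)}(1)<12\), and
\begin{equation}
  d_{\varphi^{(j)}}(K_{i+1}\setminus K_i)<4\varepsilon_i,
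  \qquad
  d_{\varphi^{(j)}}(K_{i+1}\setminus\T_{n_i})>\varepsilon_i,
  \qquad 1\leq i<j.
  \label{eq:induction}
\end{equation}
Start with \(\varphi^{(1)}(k)=16\log(1+k)\) and a sufficiently large
\(K_1\).

Given stage \(j\), apply Lemma~\ref{lem:perturb} to
\(\varphi^{(j)},n_j,\varepsilon_j,K_j\), and set
\(\varphi^{(j+1)}=\psi_N\). For large \(N\), the bound at \(k=1\) and
the finitely many inequalities \eqref{eq:induction} persist, since they
are strict and concern finite sets. Next choose a finite
\(K_{j+1}\supset K_j\), containing all words of length at most \(j\), so
large that
\[
  h_{\varphi^{(j+1)}}(K_{j+1}^c)<\varepsilon_{j+1},
  \qquad
  d_{\varphi^{(j+1)}}(K_{j+1}\setminus\T_{n_j})>\varepsilon_j.
\]
Since \(d_{\varphi^{(j+1)}}(K_{j+1}\setminus K_j)\leq3\varepsilon_j\),
this completes the induction.

By concavity, \(\varphi^{(j)}(k)\leq12k\). A subsequence therefore
converges pointwise to some \(\varphi\in\V\) with \(\varphi(k)\leq12k\).
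Passing to the limit in \eqref{eq:induction} gives
\begin{equation}
  d_\varphi(K_{j+1}\setminus K_j)\leq4\varepsilon_j,
  \qquad
  d_\varphi(\T_{n_j}^c)\geq\varepsilon_j,
  \qquad j\geq1.
  \label{eq:limit}
\end{equation}
From now on \(\Lambda\) is built from this \(\varphi\). By the first
inequality, \(\sum_j1\wedge\Sigma(K_{j+1}\setminus K_j)\) has finite
mean. Hence
\begin{equation}
  \sum_{v\in\T}\Lambda_v(x)<\infty
  \qquad\text{almost surely}.
  \label{eq:conv}
\end{equation}

We next prove divergence at \(x+2\). The ray processes in the subtrees
\(L^kR\T\), \(k\geq0\), define independent copies \(\Lambda^{(k)}\) of
\(\Lambda\), which are also independent of \(U^\varnothing\). By
\eqref{eq:Lambda},
\begin{equation}
  \Lambda_{L^kRv}(x+2)
  =\exp\Big\{U^\varnothing(k)-\frac{\varphi(k)}2+r(v)+x+\frac32\Big\}
  \Lambda^{(k)}_v(x).
  \label{eq:boost}
\end{equation}
Fix \(j\) and put \(J=2/\varepsilon_j=2\cdot4^j\). The second inequality
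in \eqref{eq:limit} implies
\(\Pp\{\Sigma(\T_{n_j}^c)\geq1/J\}\geq1/J\). Thus, with probability at
least \(1-(1-1/J)^J\geq1/2\), some \(k\in\{0,\ldots,J-1\}\) satisfies
\[
  \sum_{r(v)>n_j}\Lambda^{(k)}_v(x)\geq1/J.
\]
The first such \(k\) is independent of \(U^\varnothing\), so
\(U^\varnothing(k)\geq0\) with conditional probability at least \(1/2\).
By \eqref{eq:boost} and \(\varphi(k)\leq12J\),
\[
  \Pp\Big\{
    \sum_{v\in\T}\Lambda_v(x+2)\geq J^{-1}e^{8^j-6J+x}
  \Big\}\geq\frac14.
\]
The level inside the probability tends to infinity with \(j\). Therefore
\begin{equation}
  \Pp\Big\{\sum_{v\in\T}\Lambda_v(x+2)=\infty\Big\}\geq\frac14.
  \label{eq:div}
\end{equation}

Finally, realise all ray processes through \eqref{eq:U}. Each of the
underlying independent normal variables enters \(\log\Lambda_v(y)\) with
a coefficient that is bounded uniformly in \(v\). Changing finitely many
of them thus does not affect the convergence of \(\sum_v\Lambda_v(y)\).
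By Kolmogorov's zero--one law, convergence has probability zero or one
for each fixed \(y\). Let \(x_*\) be the supremum of those \(y\) for
which it has probability one. The sum is non-decreasing in \(y\), so
\eqref{eq:conv} and \eqref{eq:div} give \(x_*\in[x,x+2]\). Considering
rational \(y\) and using monotonicity again completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let \(X\) be standard normal, and choose \(c\) with \(\Pp\{X<c\}=p\).
Proposition~\ref{prop:threshold} with \(x=c-2\) provides \(\varphi\) and
\(x_*\leq c\). Let \((\Xi_r)_{r\geq0}\) be a centred Gaussian random
walk with \(\Xi_0=0\) and step variance \(2(c-x_*)\). Take \(X\),
\(\Xi\) and the ray processes independent. For \(v\) as in
\eqref{eq:word}, set
\[
  W_v=\sum_{i=0}^rU^{u_i}(k_i)+rX+\Xi_r.
\]

To check \eqref{eq:incr}, write a prefix as \(u=u'L^k\) with \(u'\) an
origin. Then
\[
  W_{uv}-W_u
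  =U^{u'}(k+k_0)-U^{u'}(k)+\sum_{i=1}^rU^{uu_i}(k_i)
  +rX+\Xi_{r(u)+r}-\Xi_{r(u)}.
\]
As a field in \(v\), this has the law of \(W\), because the ray
processes are independent and identically distributed, and both \(U\)
and \(\Xi\) have stationary increments.

The associated lognormal field is
\[
  Z_v=e^{\Xi_{r(v)}}\Lambda_v(X-c+x_*).
\]
Almost surely \(\Xi_r=o(r)\). Hence for every \(\rho>0\) there is a
finite random \(C_\rho\) such that
\[
  C_\rho^{-1}\Lambda_v(X-c+x_*-\rho)
  \leq Z_v\leq
  C_\rho\Lambda_v(X-c+x_*+\rho),
  \qquad v\in\T.
\]
By Proposition~\ref{prop:threshold}, \(\sum_vZ_v\) is almost surely
finite on \(\{X<c\}\) and almost surely infinite on \(\{X>c\}\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comm}]
We use additive notation and induction on the number \(d\) of generators
\(a_1,\ldots,a_d\) of \(I\). The case \(d=0\) is trivial.

Let \(\G=I-I\). For finite \(K\subset\G\), choose \(t\in I\) with
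\(K+t\subset I\). By \eqref{eq:incr}, the law of
\((W_{g+t}-W_t)_{g\in K}\) does not depend on \(t\). These laws extend
\(W\) to a Gaussian field on \(\G\) with stationary increments.

For \(A\subset\G\), put \(D_A=\{\sum_{g\in A}Z_g<\infty\}\), and suppose
that \(\Pp(D_I)>0\). Let \(I_i\) be generated by the \(a_j\) with
\(j\neq i\). Since \(D_{I_i}\supset D_I\), the induction hypothesis
gives \(\Pp(D_{I_i})=1\). As \(I=(a_i+I)\cup I_i\), we have
\(D_I=D_{a_i+I}\) almost surely. By \eqref{eq:tilt} and the positivity
of \(Z\), such almost sure equalities are preserved when both index sets
are translated. Hence \(D_{g+I}=D_I\) almost surely for every
\(g\in\G\).

Apply Lemma~\ref{lem:convex} with \(V=W\) and
\(w_g=\one_I(g)e^{-\sigma_g^2/2}\). By \eqref{eq:tilt},
\begin{equation}
  \Psi(W_g)=\E{Z_g\one_{D_{g+I}}}=\Pp(D_I)=\Psi(0),
  \qquad g\in\G.
  \label{eq:orbit}
\end{equation}
The formula \(\pi_aW_g=W_{a+g}-W_a\) defines an orthogonal
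representation of \(\G\) on \(\Hs\). Let \(P_0\) be the projection onto
its space \(\Hs_0\) of fixed vectors. By commutativity,
\((1-\pi_a)W_g=(1-\pi_g)W_a\), and this vector has norm at most
\(2\sigma_a\). It follows that \(k_\theta\) is bounded whenever
\(\theta\) lies in the range of \(1-\pi_{-a}\). By \eqref{eq:CM},
\(\Psi\) is invariant under translation by every such \(\theta\). These
vectors span a dense subspace of \(\Hs_0^\perp\), so continuity gives
\(\Psi=\Psi\circ P_0\).

Since \(P_0\pi_a=P_0\), the map \(g\mapsto P_0W_g\) is additive. Its
image is a finitely generated subgroup that spans \(\Hs_0\), so its
convex hull is \(\Hs_0\). By \eqref{eq:orbit} and concavity,
\(\log\Psi\geq\log\Psi(0)\) on \(\Hs_0\). A concave function that is
bounded below on a vector space is constant. Thus \(\Psi\) is constant
on \(\Hs\), which means that \(\one_{D_I}-\Pp(D_I)\) is orthogonal to
\(e^\theta\) for every \(\theta\in\Hs\). These exponentials span a dense
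subspace of the square-integrable functionals of \(W\). Therefore
\(\one_{D_I}\) is almost surely constant, and \(\Pp(D_I)=1\).
\end{proof}

\end{document}
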